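# The Nyquist Rate for Local Disturbance Estimation in Nonlinear Systems With Singular Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A disturbance that enters a system through a rank-deficient gain has to be recovered from history data. We determine how fast these data must be collected. We consider analytic control-affine systems near an equilibrium with controllable linearization, and small disturbances with spectrum in a finite union of bands $S$. We assume that no state perturbation or in-band sinusoid is invisible to first order under every control. No rank, relative-degree, or minimum-phase condition is imposed. The critical sampling rate for estimation with finite noise gain is $|S|/(2\pi\beta)$, where $\beta$ is a rational number defined by invariant distributions of the system. Below this rate, no control and no adaptive sampling rule succeeds. Above it, arbitrarily small probing and arbitrarily small prescribed jitter of a uniform clock suffice, and the noise-free real-time error tends to zero. For an epidemic on a strongly connected network of $n$ nodes, small variations of all infection rates can be recovered from any $\ell$ nodes. The critical rate is then $n/\ell$ times the Nyquist rate, whatever the rank of the adjacency matrix.

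## I. Introduction

Disturbance compensation depends on an estimate of the disturbance, and many observers have been designed to supply one [1]. Most of them invert the path from the disturbance to the measurement. The structural conditions for this are known for linear systems [2] and have been studied extensively for nonlinear ones [3], [4]. To recover an arbitrary disturbance, the gain must have full column rank and there must be at least as many sensors as disturbance channels.

These conditions fail in epidemic networks, population models, and robots at singular configurations. Zhang, Liu, Liu, Qiu, and Buss [5] drew attention to such systems and proposed an observer based on concurrent learning [6], in which a stack of past samples replaces the missing rank. They proved that the error is ultimately bounded when the stack satisfies a matrix inequality. This leaves the underlying questions open. When can a time-varying disturbance be recovered exactly through a singular gain? How deep must the stack be? How much disturbance bandwidth can a given sampling period support?

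For a directly measured signal, the last question is answered by the theorems of Shannon and Landau [7]. For linear time-invariant channels, there are generalized sampling expansions [8], [9] and necessary density conditions [10]. The identification of time-varying linear channels by probing has a similar threshold [11]. For nonlinear dynamics, the sample counts we know concern finitely many unknowns, such as an initial state or constant parameters [12], [13]. Recent results on sample bounds and singular sampling schedules also concern the state [14], [15], while [16] concerns an autonomous vector field. We know of no sharp sampling rate for an unknown input of a general nonlinear system. Counting sensors and channels does not give the answer, and neither does the rank of the gain.

This paper finds the rate for small disturbances near a linearly controllable equilibrium of an analytic system, under a visibility assumption. It is governed by one structural number $\beta$. There are two main contributions.

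- For disturbances with $K$ known frequencies, a history stack of full rank needs at least $K/\beta$ samples. A number of additional samples independent of $K$ suffices (Theorem 1).
- For disturbances with spectrum in $S$, the critical rate for stable estimation is $|S|/(2\pi\beta)$ (Theorem 2). The lower bound covers all causal controls and adaptive sampling rules. The upper bound is attained by a sampled-data scheme for the nonlinear system, even if the gain is singular at every state and there is only one sensor.

Several tools are borrowed. The definition of $\beta$ combines controlled invariant subspaces [17] with invariant distributions [18]. Lemma 3 adapts the stationarity argument of Ådlandsvik and Nenashev, in the form given by Blomenhofer and Casarotti [19], to a setting without irreducibility. The dimension count in the lower bound follows Landau, and the use of limits of translates follows Beurling.

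Section II formulates the problem and Section III states the results. Section IV applies them to epidemics, and Section V concludes. The proofs are in the Appendix.

*Notations:* $|\cdot|$ is the Euclidean norm of a vector or the measure of a set, and $\|d\|=\sup_t|d(t)|$. The Jacobian is $\nabla$, and $[f,\xi]=\mathrm{ad}_f\xi=(\nabla\xi)f-(\nabla f)\xi$. The spectrum of a bounded function is the support of its distributional Fourier transform, so that $e^{\mathrm i\omega t}$ has spectrum $\{\omega\}$. The space $\mathcal B_S$ consists of the bounded continuous functions $\mathbb R\to\mathbb R^p$ with spectrum in $S$. Analytic means real analytic, possibly with complex values.

## II. Preliminaries

### A. Problem Formulation

Consider
$$\dot x=f(x)+E(x)u+G(x)d,\qquad y=c(x),\tag{1}$$
with $u\in\mathbb R^m$, $d\in\mathbb R^p$, and $y\in\mathbb R^\ell$. The maps are analytic on a connected open set $X\subseteq\mathbb R^n$ containing $0$, and $f(0)=0$. A known constant part of the disturbance can be absorbed in $f$. The columns of $E$ are $E_1,\dots,E_m$. The disturbance belongs to $\mathcal B_S$, where $S=-S$ is a finite union of compact intervals and $|S|>0$.

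The output is available only at sampling instants $t_j\ge0$, with errors of norm at most $\varepsilon$. A *scheme* has two parts. The first is a deterministic causal rule that uses the samples to select a locally bounded control and a locally finite set of sampling instants. The second is an estimator that uses $\varepsilon$ and the samples up to time $\tau$ to produce a function $\hat d_\tau$.

**Definition 1.** A scheme is *stable* if there are $a,C>0$ and a function $\kappa(R)\to0$ as $R\to\infty$ with the following property. Whenever $|x(0)|,\|d\|,\varepsilon\le a$, the state stays in $X$ and
$$|\hat d_\tau(t)-d(t)|\le C\varepsilon+\kappa\big(\min\{t,\tau-t\}\big)\|d\|,\qquad 0\le t\le\tau.\tag{2}$$
Such runs are called *admissible*. The *rate* of the scheme is $\liminf_{\tau\to\infty}N(\tau)/\tau$, where $N(\tau)$ counts the samples in $[0,\tau]$ when $x(0)$, $d$, and the errors are zero.

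### B. The Standing Conditions

A *nominal trajectory* is a solution of (1) with $x(0)=0$ and $d=0$. The variational system along it is
$$\dot\xi=\Big(\nabla f+\sum_iu_i\nabla E_i\Big)\xi+Gd,\qquad \eta=\nabla c\,\xi .\tag{3}$$
We allow complex $\xi$ and $d$ in (3). A real frequency $\omega$ is *blind* if there is a nonzero pair $(\xi_0,v)\in\mathbb C^n\times\mathbb C^p$ such that $\xi(0)=\xi_0$ and $d=ve^{\mathrm i\omega t}$ give $\eta\equiv0$ along every nominal trajectory with piecewise constant control. Normalizing the pair shows that the blind frequencies form a closed set.

**Assumption 1.** The vectors $\mathrm{ad}_f^jE_i$, $0\le j<n$, $1\le i\le m$, span $\mathbb R^n$ at every point of $X$.

**Assumption 2.** No frequency in $S$ is blind.

Assumption 1 holds near $0$ exactly when the linearization is controllable. If the state is measured, as in [5], Assumption 2 only says that no nonzero *constant* vector $v$ satisfies $G(x)v\equiv0$. Such a disturbance direction would have no effect on the system. In particular, $G(x)$ may have a kernel at every $x$.

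### C. Examples of Systems With Singular Gains

*1) Mechanical system.* A fully actuated mechanism with constant inertia and position sensors can be written as
$$\ddot z=u+L(z)d,\qquad y=z\in\mathbb R^\ell,\tag{4}$$
where $d$ is an external force. The cross-product gain $L(z)d=z\times d$ is singular at every configuration.

*2) Networked epidemic.* The susceptible-infected-susceptible model used in [5] is
$$\dot x_i=(1-x_i)\sum_jw_{ij}(\bar d_j+d_j)x_j-(\bar\delta_i+u_i)x_i.\tag{5}$$
Here $d$ is the unknown variation of the infection rates and $u$ modulates the curing rates. If $W=[w_{ij}]$ is singular, so is the gain, at every state.

## III. Main Results

### A. The Structural Index

We look for families of disturbances whose effects remain in few output directions under every control.

Let $\Delta$ be an analytic complex distribution of constant rank on $X$ with
$$[f,\Delta]\subseteq\Delta,\qquad [E_i,\Delta]\subseteq\Delta .$$
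Then $\mathrm{ad}_f$ and $\mathrm{ad}_{E_i}$ act on vector fields modulo $\Delta$. Let $\mathcal G=\{Gv:v\in\mathbb C^p\}$, taken modulo $\Delta$.

**Definition 2.** A *confining pair* $(\Delta,\mathcal X)$ consists of such a $\Delta$ and a finite-dimensional complex vector space $\mathcal X$ of analytic vector fields modulo $\Delta$, with
$$[E_i,\mathcal X]=0,\qquad [f,\mathcal X]\subseteq\mathcal X+\mathcal G.\tag{6}$$
Write $\Delta_x+\mathcal X_x\subseteq\mathbb C^n$ for the space of values at $x$, and set
$$U=\{v\in\mathbb C^p:Gv\in\mathcal X\},\quad q=\dim U,\quad r=\max_{x\in X}\dim\nabla c(x)(\Delta_x+\mathcal X_x).$$
The *index* of (1) is
$$\beta=\min\{r/q:\ (\Delta,\mathcal X)\text{ is a confining pair with }q\ge1\}.\tag{7}$$

Lemma 2 shows that a confining pair yields $q$ free disturbance signals that move the output in at most $r$ directions. It also shows that $r\ge1$ under Assumption 2. Since $(\mathbb C^n,0)$ is a confining pair,
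$$1/p\le\beta\le\ell/p.\tag{8}$$

### B. Depth of the History Stack

Let $\omega_1,\dots,\omega_K$, $K\ge1$, be distinct frequencies that are not blind, and let
$$V=\Big\{\sum_{l=1}^Kv_le^{\mathrm i\omega_lt}:v_l\in\mathbb C^p\Big\}.\tag{9}$$
A nominal trajectory with instants $t_1,\dots,t_N$ is a *full-rank stack* if $(\xi(0),d)\mapsto(\eta(t_j))_{j=1}^N$ is injective on $\mathbb C^n\oplus V$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and put $n_0=n(p+1)+\ell$.*

*(a) Every full-rank stack has $N\ge K/\beta$.*

*(b) Let $N\ge K/\beta+n_0$, $0\le s_1<\dots<s_N$, and $\sigma>0$. There is a full-rank stack with piecewise constant control $|u|<\sigma$ and with $s_j<t_j<s_j+\sigma$.*

*Proof.* See Appendix B.

### C. The Critical Sampling Rate

**Theorem 2.** *Let Assumptions 1 and 2 hold, and put*
$$D^*=\frac{|S|}{2\pi\beta}.$$

*(a) Every stable scheme has rate at least $D^*$.*

*(b) Let $1/h>D^*$ and $\sigma>0$. There is a stable scheme with $\kappa(R)=Ce^{-\lambda R}$, $\lambda>0$. Its sampling instants are fixed in advance and satisfy $jh<t_j<jh+\sigma$, $j\ge0$. In every admissible run, $|u(t)|\le\sigma$ and $|x(t)|\le\sigma$.*

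*(c) For the scheme in (b), the real-time error $|\hat d_\tau(\tau)-d(\tau)|$ tends to zero as $\tau\to\infty$ and $\varepsilon\to0$, uniformly over admissible runs.*

*Proof.* See Appendices C and D.

**Remark 1.** For $S=[-\Omega,\Omega]$, the critical bandwidth at period $h$ is $\Omega=\beta\pi/h$. By (8), a singular gain never raises the critical rate above $p$ times the Nyquist rate.

**Remark 2.** The scheme creates its excitation by periodic probing, which can be arbitrarily weak. The constants $a,C,\lambda$ depend on the system and on $S,h,\sigma$. They are not claimed to be uniform as $\sigma\to0$ or $1/h\to D^*$.

### D. Evaluation of the Index

For (4) and a subspace $U\subseteq\mathbb C^p$, let $\mathcal LU$ be the span of all vectors $L(z)v$ with $v\in U$.

**Corollary 1.** *In (4), let $L$ be analytic on a connected open neighborhood of $0$, with $Lv\not\equiv0$ for every constant $v\ne0$. Then Assumptions 1 and 2 hold and*
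$$\beta=\min_{U\neq0}\frac{\dim\mathcal LU}{\dim U}.$$

*Proof.* See Appendix E.

For the cross-product gain, $\dim\mathcal LU=2$ when $\dim U=1$, and $\dim\mathcal LU=3$ otherwise. Hence $\beta=1$. This everywhere singular gain has the same critical rate as the identity gain. In general, $\beta\ge1$ exactly when the span of the matrices $L(z)$ has full column rank in the noncommutative sense [20].

**Remark 3.** For a controllable linear system with $f=Ax$ and $y=Cx$, the Jacobi identity and (6) show inductively that $\mathcal X$ commutes with every $A^jE_i$. Thus $\Delta$ and $\mathcal X$ are constant. The index is the minimum of $\dim C\mathcal S/\dim G^{-1}\mathcal S$ over subspaces with $A\mathcal S\subseteq\mathcal S+\operatorname{im}G$ and $G^{-1}\mathcal S\neq0$.

This formula shows that the jitter in Theorem 2(b) cannot always be removed. Take $\ddot z=u+d$ in $\mathbb R^2$ and $y=(z_1,\dot z_1+z_2,\dot z_2)$. If $q=2$, then $r=3$. If $q=1$, then $\mathcal S$ contains vectors $(0,b)$, $(b,b')$, $(b',b'')$ with $b\ne0$, whose outputs are not collinear. So $\beta=3/2$. With exactly periodic sampling and $\Omega>\pi/h$, two aliased frequencies carry four amplitudes into three outputs, so a nonzero disturbance is invisible. This is the integrality obstruction of [9].

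## IV. Case Study: Epidemic Monitoring

Consider (5) on a strongly connected digraph with $n\ge2$, $w_{ij}\ge0$, $w_{ii}=0$, and known nominal rates $\bar d_j>0$. Fix any $x^*\in(0,1)^n$ and choose $\bar\delta$ so that $x^*$ is an equilibrium. This point plays the role of the origin.

**Corollary 2.** *Let $y=Cx$, where $C$ is any matrix of rank $\ell\ge1$ with $\ell$ rows. Then Assumptions 1 and 2 hold for every $S$, and $\beta=\ell/n$. The critical rate for stable estimation of small variations of the $n$ infection rates is therefore*
$$D^*=\frac n\ell\cdot\frac{|S|}{2\pi}.$$

*Proof.* See Appendix E.

The critical rate does not depend on the rank of $W$, the placement of the sensors, or the prevalence $x^*$. If all nodes are measured, it is the Nyquist rate. If only one node or the total prevalence is measured, it is $n$ times the Nyquist rate. The probing can be taken small enough to keep the curing rates positive. The topology and a low prevalence affect only the constants in Definition 1.

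## V. Conclusion

Under Assumptions 1 and 2, singularity of the disturbance gain does not prevent exact asymptotic estimation of small multiband disturbances. Its cost in sampling rate and in stack depth is given by the index (7). The results are local in the disturbance amplitude, and the lower bound concerns estimators satisfying (2). The estimator is defined by a consistency problem over the stored samples, and no claim is made about its computational cost. Large disturbances, explicit noise gains, and the behavior exactly at the critical rate remain open.

## Appendix: Proofs

We use the following classical facts. See [21] for (F1)–(F3) and [22, Chs. 5 and 8] for (F4) and (F5).

- **(F1)** A bounded sequence in $\mathcal B_S$ has a subsequence that converges locally uniformly to an element of $\mathcal B_S$.
- **(F2)** A bounded continuous function with spectrum in an interval of length less than $2\pi/T$ is zero if it vanishes on $T\mathbb Z$.
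- **(F3)** A nonzero bounded continuous function $g$ with compact spectrum satisfies $\int\log|g(t)|(1+t^2)^{-1}dt>-\infty$.
- **(F4)** (Nagano–Sussmann) An orbit of a family of analytic vector fields, under forward and backward flows, is a connected analytic immersed submanifold. Its tangent spaces are the values of the Lie algebra of the family.
- **(F5)** (Krener) If the Lie algebra of a family spans all tangent spaces, the set reachable from any point by forward flows in positive total time less than $\sigma$ has nonempty interior, for every $\sigma>0$.

### A. Auxiliary Lemmas

Assumption 1 is in force throughout.

**Lemma 1.** *Let $(\Delta,\mathcal X)$ be a confining pair. If $\mathrm{ad}_f^j\xi\in\mathcal X$ for $0\le j<n$ and $\xi(0)\in\Delta_0$, then $\xi=0$ modulo $\Delta$. Moreover, $\operatorname{rank}\Delta+\dim\mathcal X\le n(p+1)$.*

*Proof.* Modulo $\Delta$, the Jacobi identity and (6) give
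$$[\mathrm{ad}_f^jE_i,\xi]=\sum_{k=0}^j(-1)^k\binom jk\mathrm{ad}_f^{j-k}\,\mathrm{ad}_{E_i}\,\mathrm{ad}_f^k\xi=0,\qquad j<n.$$
The closed set $\{x:\xi(x)\in\Delta_x\}$ is thus invariant under the flows of a spanning family of fields. It is therefore open and equals $X$.

Let $\mathcal X^k=\{\xi:\mathrm{ad}_f^j\xi\in\mathcal X,\ 0\le j\le k\}$. This is the kernel of $\mathrm{ad}_f^k:\mathcal X^{k-1}\to(\mathcal X+\mathcal G)/\mathcal X$, so it has codimension at most $p$ in $\mathcal X^{k-1}$. The first part gives $\dim\mathcal X^{n-1}\le n-\operatorname{rank}\Delta$, and the bound follows. ∎

For a confining pair with $q\ge1$, let the columns of $\Xi(x)$ represent a basis of $\mathcal X$. Let the columns of $U_0$ be a basis of $U$, and let $U'$ be a complement of $U$. By (6), there are constant matrices $F,B,H$, with $\operatorname{im}H\subseteq U'$, such that
$$[f,\Xi]=-\Xi F+GH,\qquad GU_0=\Xi B\pmod\Delta.\tag{10}$$

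**Lemma 2.** *Suppose that*
$$\dot\zeta=F\zeta+Bw,\qquad d=H\zeta+U_0w,\qquad\xi(0)=\Xi(0)\zeta(0).\tag{11}$$
*Along any nominal trajectory, $\eta(t)$ then lies in a subspace of dimension at most $r$ that depends only on $x(t)$. There is also a polynomial $p\times q$ matrix $P(s)$, injective for all but finitely many $s$, such that each smooth $\phi:\mathbb R\to\mathbb C^q$ linearly determines a solution of (11) with $d=P(\partial_t)\phi$.*

*Proof.* Put $\xi_1(t)=\Xi(x(t))\zeta(t)$. Its residual in (3) is
$$\Big([f,\Xi]+\sum_iu_i[E_i,\Xi]\Big)\zeta+\Xi\dot\zeta-Gd,$$
which lies in $\Delta$ by (6), (10), and (11). The transition matrices of (3) preserve $\Delta$. Variation of constants gives $\xi-\xi_1\in\Delta$, and hence $\eta(t)\in\nabla c\,(\Delta_{x(t)}+\mathcal X_{x(t)})$.

Let $\chi(s)=\det(sI-F)$, with $\chi=1$ if $\mathcal X=0$. Take $w=\chi(\partial_t)\phi$ and $\zeta=\operatorname{adj}(\partial_tI-F)B\phi$. Then
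$$P(s)=H\operatorname{adj}(sI-F)B+\chi(s)U_0,$$
which is injective when $\chi(s)\ne0$. ∎

If $r=0$, exponential choices of $\phi$ make all but finitely many frequencies blind. This proves the lower bound in (8).

**Lemma 3.** *Let $\mathcal O$ be a connected analytic manifold, $\mathcal V$ a finite-dimensional complex space, and $Y:\mathcal O\to\operatorname{Hom}(\mathcal V,\mathbb C^\ell)$ analytic. Put $\rho(Z)=\max_o\dim Y(o)Z$. If $\dim Z\le\mu\rho(Z)$ for all subspaces $Z$, then there are $\lfloor\mu\rfloor+\ell$ points $o_j$ with $\bigcap_j\ker Y(o_j)=0$.*

*Proof.* Draw $o_1,o_2,\dots$ independently and uniformly from a coordinate ball. Let $R_i\subseteq\mathcal V^*$ be the row space of $Y(o_i)$, and let $R_I=\sum_{i\in I}R_i$. A nonzero analytic function vanishes on a null set. We may therefore fix a sequence that is dense in the ball and for which $\dim R_I=w_{|I|}$ depends only on the size of the finite set $I$. The increments
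$$b_k=w_{k+1}-w_k=w_1-\dim(R_i\cap R_I),\qquad |I|=k,\ i\notin I,$$
are nonincreasing and lie in $\{0,\dots,\ell\}$. Hence $b_k=b_{k+1}=:b$ for some $k$ with $\lfloor\mu\rfloor\le k\le\lfloor\mu\rfloor+\ell$.

For this $k$, adding one index other than $i$ to $I$ does not change $R_i\cap R_I$. Exchanging indices one at a time shows that $A_i=R_i\cap R_I$ is the same for all $I\not\ni i$ of size $k$ or $k+1$. Let $A=\sum_iA_i$, and let $Z\subseteq\mathcal V$ be its annihilator. Then
$$\dim Y(o_i)Z=\dim R_i/(R_i\cap A)\le b$$
for every $i$. Density and analyticity give $\rho(Z)\le b$.

Finitely many $A_i$ span $A$. Choose a set $J$ of $k+2$ indices avoiding these. For $i\in J$, we have $A\subseteq R_{J\setminus\{i\}}$ and $R_i\cap R_{J\setminus\{i\}}=A_i\subseteq A$. The images of the spaces $R_i$, $i\in J$, in $\mathcal V^*/A$ are thus independent, each of dimension $b$. Therefore
$$(k+2)b\le\dim Z\le\mu b.$$
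Since $k+2>\mu$, we get $b=0$ and $Z=0$. So $\mathcal V^*=A\subseteq R_I$ for every $I\subset J$ of size $k$. ∎

We next construct the family $Y$ associated with (1). Let $V$ be as in (9), for now with arbitrary distinct real frequencies, and put $\mathcal V=\mathbb C^n\oplus V$. Define
$$\mathcal A_u(x)(\xi,d)=\Big(\big(\nabla f+\textstyle\sum_iu_i\nabla E_i\big)\xi+Gd(0),\ \dot d\Big).$$
On $X\times GL(\mathcal V)$, consider
$$\dot x=f+Eu,\qquad\dot g=\mathcal A_u(x)g.\tag{12}$$
Let $\mathcal O$ be its orbit through $(0,I)$, and set $Y(x,g)=[\nabla c(x),\,0]\,g$. Along a nominal trajectory, $g(t)(\xi(0),d)=(\xi(t),d(t+\cdot))$, so $Y$ gives $\eta(t)$.

Restricting the controls to $|u|<\sigma$ does not change the Lie algebra. Thus (F5) applies on $\mathcal O$ with arbitrarily small controls. By Assumption 1, (F4), and linearity of the equation for $g$, the projection $\mathcal O\to X$ is a surjective submersion.

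Let $\mathcal H=\{\gamma:(0,\gamma)\in\mathcal O\}$. It contains $e^{t\mathcal A_0(0)}$ for all real $t$. Right multiplication commutes with the flows of (12), and hence permutes their orbits. It follows that $\mathcal O\gamma=\mathcal O$ for $\gamma\in\mathcal H$. It also follows that $g^{-1}g'\in\mathcal H$ whenever $(x,g),(x,g')\in\mathcal O$. In particular, $\rho(\gamma Z)=\rho(Z)$ for $\gamma\in\mathcal H$.

**Lemma 4.** *Let $Z\subseteq\mathcal V$ be $\mathcal H$-invariant, and let $V'$ be its projection to $V$. There are a confining pair with $r=\rho(Z)$ and a linear surjection $\pi:V'\to\mathcal X$ such that*
$$[f,\pi(d)]+\pi(\dot d)=Gd(0)\pmod\Delta.\tag{13}$$
*Moreover, $\dim Z=\operatorname{rank}\Delta+\dim V'\le n(p+1)+qK$.*

*Proof.* For $(x,g)\in\mathcal O$, the space $Z_x=gZ$ depends only on $x$. Local sections of the submersion show that it is analytic in $x$. The space $V'$ is invariant under time shifts because $e^{t\mathcal A_0(0)}\in\mathcal H$. Every $g$ occurring in $\mathcal O$ acts on the second component by a time shift, so every $Z_x$ projects onto $V'$.

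Consequently $\Delta_x=\{\xi:(\xi,0)\in Z_x\}$ has constant rank $\dim Z-\dim V'$. Each $d\in V'$ determines an analytic field $\pi(d)$ modulo $\Delta$ by the condition $(\pi(d)(x),d)\in Z_x$.

Let $(\xi(x),d)$ be a local section of $Z_x$ with $d$ fixed. Differentiating $g(t)^{-1}(\xi(x(t)),d)\in Z$ along (12) gives
$$\big([f+Eu,\xi]-Gd(0),\,-\dot d\big)\in Z_x\quad\text{for every constant }u.$$
For $d=0$, this is the invariance of $\Delta$. For general $d$, it gives $[E_i,\pi(d)]=0$ and (13). Thus $(\Delta,\pi(V'))$ is a confining pair. Since $Y(x,g)Z=\nabla c(x)(\Delta_x+\mathcal X_x)$, we have $r=\rho(Z)$.

Let $V''$ consist of the elements of $V'$ with values in a fixed complement $U'$ of $U$. Its codimension in $V'$ is at most $qK$. Suppose $d\in V''$ and $\pi(d)=0$. By (13), $Gd(0)=\pi(\dot d)\in\mathcal X$. Hence $d(0)\in U\cap U'=0$, and $\pi(\dot d)=0$. Repeating the argument shows that all derivatives of $d$ vanish at $0$, so $d=0$. Thus $\dim V'\le\dim\mathcal X+qK$, and Lemma 1 finishes the proof. ∎

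### B. Proof of Theorem 1

*(a)* Take a confining pair with $r/q=\beta$. The solutions $(\zeta,w)$ of $\dot\zeta=F\zeta+Bw$ that are trigonometric polynomials with the given frequencies form a space of dimension at least $qK$.

The map (11) from this space to $\mathbb C^n\oplus V$ is injective. Indeed, $d=0$ gives $w=0$ and $H\zeta\equiv0$. By (10),
$$\mathrm{ad}_f^j(\Xi\zeta(0))=(-1)^j\Xi F^j\zeta(0)\in\mathcal X\quad\text{for all }j.$$
If also $\xi(0)=0$, Lemma 1 gives $\zeta(0)=0$, and so $\zeta\equiv0$.

By Lemma 2, each sample has rank at most $r$ on this space. A full-rank stack therefore has $rN\ge qK$.

*(b)* The common kernel of the maps $Y(o)$ is $\mathcal H$-invariant. If it were nonzero, it would contain an eigenvector of $\mathcal A_0(0)$. Such a vector has the form $(\xi_0,ve^{\mathrm i\omega_lt})$, possibly with $v=0$, and would make $\omega_l$ blind. Hence
$$\rho(Z)\ge1\quad\text{for every }Z\ne0.\tag{14}$$

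Let $\mu=\max_{Z\ne0}\dim Z/\rho(Z)$. Evaluating at a point where the ranks on $Z_1+Z_2$ and $Z_1\cap Z_2$ are both maximal gives
$$\rho(Z_1+Z_2)+\rho(Z_1\cap Z_2)\le\rho(Z_1)+\rho(Z_2).$$
The subspaces on which the nonnegative function $\mu\rho-\dim$ vanishes are therefore closed under sums. The largest one, $Z$, is nonzero and $\mathcal H$-invariant. Lemma 4, with $r=\rho(Z)\ge1$ and $q\le r/\beta$, gives
$$\mu=\frac{\dim Z}{r}\le\frac K\beta+n(p+1).$$
By Lemma 3, some minor $\Phi(o_1,\dots,o_N)$ of order $\dim\mathcal V$ of the stacked maps $Y(o_j)$ is not identically zero on $\mathcal O^N$.

It remains to place suitable points on one trajectory. Decrease $\sigma$ so that it is below all gaps $s_{j+1}-s_j$, and so that controls with $|u|<\sigma$ keep $x$ in $X$ until time $s_N+\sigma$. Suppose $o_1,\dots,o_{j-1}$ have been reached and $\Phi(o_1,\dots,o_{j-1},\cdot)\not\equiv0$. The points $o$ with $\Phi(o_1,\dots,o_{j-1},o,\cdot)\not\equiv0$ form a dense open subset of $\mathcal O$. Apply $u=0$ until $s_j$, and use (F5) to reach this subset at a time $t_j\in(s_j,s_j+\sigma)$. After $N$ steps, the minor is nonzero. ∎

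### C. Proof of Theorem 2(a)

Suppose a stable scheme has rate $D<D^*$. Fix its control and sampling instants in the run with zero initial state, disturbance, and errors. Take a confining pair with $r/q=\beta$, and the matrix $P$ of Lemma 2.

Since $rD<q|S|/(2\pi)$, there are finitely many disjoint compact intervals $J_i\subset S$ on which $P(\mathrm i\omega)$ is injective, numbers $0<b_i<|J_i|/(2\pi)$, and $\alpha\in(0,1/4)$ such that
$$q(1-4\alpha)\sum_ib_i>rD.\tag{15}$$
Choose Schwartz functions $\psi_i$ with spectrum in $J_i$, with $\psi_i(0)=1$, and with $\psi_i(k/b_i)=0$ for nonzero integers $k$. A modulated sinc function times a narrowband Schwartz function has these properties.

Let $\tau\to\infty$ along a sequence with $N(\tau)/\tau\to D$. Consider
$$\phi(t)=\sum_i\ \sum_{2\alpha\tau\le k/b_i\le(1-2\alpha)\tau}a_{ik}\,\psi_i(t-k/b_i),\qquad a_{ik}\in\mathbb C^q,$$
and the corresponding solution of (11), with $d=P(\partial_t)\phi$. By Lemma 2, the requirements $\xi(0)=0$ and $\eta(t_j)=0$ for $t_j\le\tau$ impose at most $n+rN(\tau)$ linear conditions. By (15), they have a nonzero solution $(a_{ik})$ for large $\tau$.

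Take a smooth compactly supported Fourier multiplier that is a left inverse of $P(\mathrm i\omega)$ on $J_i$ and vanishes on the other intervals. It maps $d$ to the $i$th inner sum, whose value at $k/b_i$ is $a_{ik}$. Thus $\max|a_{ik}|\le C'\|d\|$, with $C'$ independent of $\tau$. In particular, $d\neq0$.

Outside $[\alpha\tau,(1-\alpha)\tau]$, Schwartz decay gives $|d(t)|\le C''\tau^{-1}\max|a_{ik}|$. For large $\tau$, the maximum of $|d|$ is therefore attained at some $t_*\in[\alpha\tau,(1-\alpha)\tau]$. The real or imaginary part $d_1$ of $d$ satisfies
$$d_1\in\mathcal B_S,\qquad |d_1(t_*)|\ge\tfrac12\|d_1\|>0.$$
Since (3) has real coefficients, the response to $d_1$ from $\xi(0)=0$ also vanishes at all $t_j\le\tau$.

Now apply the fixed control to (1), with $x(0)=0$ and disturbance $sd_1$, where $s>0$ is small. The samples up to $\tau$ differ from the nominal ones by at most $\varepsilon=C_\tau s^2$. Choose errors that cancel these differences. By causality, the scheme then produces the same control, sampling instants, and estimate as in the nominal run. Applying (2) to both runs, with the same $\varepsilon$, gives
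$$s|d_1(t_*)|\le2CC_\tau s^2+\kappa(R)\,s\|d_1\|,\qquad R=\min\{t_*,\tau-t_*\}\ge\alpha\tau.$$
Letting $s\to0$ yields $\kappa(R)\ge1/2$ for arbitrarily large $R$, a contradiction. ∎

### D. Proof of Theorem 2(b) and (c)

*Step 1: One period.* Choose $\delta_0>0$ so that $S''=S+[-2\delta_0,2\delta_0]$ contains no blind frequency and $h|S''|<2\pi\beta$. Put $S'=S+[-\delta_0,\delta_0]$.

Let $T=Nh$, and let $\omega_1,\dots,\omega_K$ be the points of $(2\pi/T)\mathbb Z$ in $S''$. Then $K=T|S''|/(2\pi)+O(1)$. Fix $N$ so large that
$$2\pi/T\le\delta_0,\qquad K/\beta+n_0\le N-1.$$

Controllability of the linearization and the implicit function theorem give controls $u_z$, smooth in $z$ and with $u_0=0$, that steer each small $z$ to $0$ in time $h/2$ when $d=0$. Fix $0<\sigma_1<\min\{\sigma,h\}/2$ small. Specifically, every nominal trajectory with $|u|<\sigma_1$ on $[0,T-h/2]$, followed by this return maneuver, should stay in $X$ and satisfy $|x|,|u|<\sigma/2$.

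Theorem 1(b), with $\sigma_1$, provides a control and $N-1$ *main samples* just after $0,h,\dots,(N-2)h$. Their linearization has the form
$$O\xi(0)+\int_0^T\Gamma(t)d(t)\,dt$$
and is injective on $\mathbb C^n\oplus V$. In particular, $O$ is injective. Let $\Pi$ be the orthogonal projection onto $(\operatorname{im}O)^\perp$. The block row
$$\Psi(\theta)=\Big[\Pi\int_0^T\Gamma(t)e^{\mathrm i(\omega_l+\theta)t}dt\Big]_{l=1}^K$$
is entire in $\theta$ and injective at $0$. So it is injective on $[-2\pi/T,2\pi/T]$ outside a finite set $\Theta$.

*Step 2: The main samples miss only a finite-dimensional space.* Let $\mathcal N_0$ be the space of $d\in\mathcal B_{S'}$ with
$$\Pi\int_0^T\Gamma(t)d(kT+t)\,dt=0\quad\text{for all }k\in\mathbb Z.\tag{16}$$
Fix $d\in\mathcal N_0$ and $\theta_0\in[-\pi/T,\pi/T]\setminus\Theta$. Choose an open interval $J\ni\theta_0$ of length less than $2\pi/T$ inside $(-2\pi/T,2\pi/T)\setminus\Theta$. Take a smooth function compactly supported in $J$ and equal to $1$ near $\theta_0$. Its $2\pi/T$-periodization is $\sum_jc_je^{\mathrm ijT\omega}$, with rapidly decreasing coefficients.

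The function $d^\circ=\sum_jc_jd(\cdot+jT)$ also satisfies (16). Its spectrum lies in $S'\cap(J+(2\pi/T)\mathbb Z)$. Hence
$$d^\circ(t)=\sum_{l=1}^Ke^{\mathrm i\omega_lt}a_l(t),$$
with bounded functions $a_l$ whose spectra lie in $J$. The function
$$b(s)=\sum_l\Pi\int_0^T\Gamma(t)e^{\mathrm i\omega_lt}a_l(s+t)\,dt$$
has spectrum in $J$ and vanishes on $T\mathbb Z$. By (F2), it is zero. Its Fourier transform is $\Psi$ times that of $(a_l)_l$, and $\Psi$ has a smooth left inverse on $J$. Thus $d^\circ=0$, and the spectrum of $d$ avoids $\theta_0+(2\pi/T)\mathbb Z$.

The spectrum of $d$ therefore lies in the finite set $S'\cap(\Theta+(2\pi/T)\mathbb Z)$. A bounded function with finite spectrum is a trigonometric polynomial. So $\mathcal N_0$ is zero or lies in a space $V_*$ of the form (9) with no blind frequency.

*Step 3: One spare sample per period.* Use the main control and samples in every period $[kT,(k+1)T]$. For $d\in\mathcal N_0$, there is a unique value $\xi_k(d)$ of $\xi(kT)$, linear in $d$, for which the main samples of period $k$ vanish.

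Starting with $k=0$, suppose $\mathcal N_k\neq0$ and pick a nonzero $d\in\mathcal N_k$. Apply (14) to the orbit associated with $V_*$. It shows that $Y(\cdot)(\xi_k(d),d(kT+\cdot))$ is nonzero on a dense open set. By (F5), we can extend the control of period $k$, with $|u|<\sigma_1$, and take a sample within $\sigma_1$ after $kT+(N-1)h$ at which this response is nonzero. Then set $u=0$ until $(k+1)T-h/2$.

Let $\mathcal N_{k+1}\subsetneq\mathcal N_k$ be the kernel of this additional sample. After finitely many periods, say $M$, the kernel is zero. If $\mathcal N_0=0$, take $M=1$ and any spare sample in its slot. Repeat this design with period $MT$.

Let $\Lambda_k(\xi,d)$ be the $N$ linearized samples of period $k$, with $\xi(kT)=\xi$, along the probing trajectory from $x(kT)=0$. Define
$$[d]_k=\min_\xi|\Lambda_k(\xi,d)|,\qquad\|d\|_k=\sup_{[kT,(k+1)T]}|d|.$$
The seminorms $[\cdot]_k$ satisfy $[d]_k\le C\|d\|_k$. By construction, they vanish simultaneously on $\mathcal B_{S'}$ only at $0$. We claim that
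$$\|d\|\le C_1\sup_{k\in\mathbb Z}[d]_k,\qquad d\in\mathcal B_{S'}.\tag{17}$$
Otherwise, there are $d_\nu$ with $\|d_\nu\|=1$ and $\sup_k[d_\nu]_k\to0$. After shifts by multiples of $MT$, each $|d_\nu|$ exceeds $1/2$ somewhere in $[0,MT]$. By (F1), a subsequence has a nonzero limit on which all the seminorms vanish, a contradiction.

*Step 4: The feedback.* Write $z_k=x(kT)$. The noise-free samples of period $k$ are a $C^2$ function of $z_k$ and of $d$ restricted to that period, in the supremum norm. The derivative at zero is $\Lambda_k$. Only $M$ such functions occur, so the following constants are uniform in $k$.

Apply a left inverse of $O$ to the deviation of the main samples from their nominal values. This gives
$$z_k'=z_k+O(|z_k|^2+\|d\|+\varepsilon).$$
Propagate $z_k'$ with $d=0$ to time $(k+1)T-h/2$, and apply the return control for the predicted state. Lipschitz dependence of solutions on the data gives
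$$|z_{k+1}|\le C_2(|z_k|^2+\|d\|+\varepsilon),\qquad C_2\ge1.$$
If $a$ is small and $9C_2^2a\le1$, induction yields $|z_k|\le3C_2a$ in every admissible run. The state and control are then within $O(a)$ of their nominal values. For small $a$, the state stays in $X$ and $|x|,|u|\le\sigma$.

*Step 5: The estimator.* At time $\tau$, consider all $\hat d\in\mathcal B_S$ with $\|\hat d\|\le a$, and all $\hat z_k$ with $|\hat z_k|\le3C_2a$, that reproduce the samples of each completed period within $\varepsilon$. The true values qualify. By (F1), there is a choice minimizing $\|\hat d\|$. Call it $\hat d_\tau$, and put $\tilde d=\hat d_\tau-d$ and $\tilde z_k=\hat z_k-z_k$. Then $\|\tilde d\|\le2\|d\|$.

Below, $C$ denotes constants independent of small $a$ and of the parameter $\delta$ in Step 6. For a completed period, the mean value theorem and the injectivity of $O$ give
$$|\Lambda_k(\tilde z_k,\tilde d)|\le C\varepsilon+Ca(|\tilde z_k|+\|\tilde d\|_k),\qquad|\tilde z_k|\le C|\Lambda_k(\tilde z_k,\tilde d)|+C\|\tilde d\|_k.$$
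For small $a$, these imply
$$[\tilde d]_k\le C(\varepsilon+a\|\tilde d\|_k).\tag{18}$$

*Step 6: Localization.* Fix $t\in[0,\tau]$ and let $R=\min\{t,\tau-t\}$. Take $0<\delta\le\min\{\delta_0,1/(2T)\}$ and $j=\lfloor\delta R\rfloor$. For $j\ge1$, define
$$w(s)=\left(\frac{\sin(\delta(s-t)/j)}{\delta(s-t)/j}\right)^j.$$
Then $w(t)=1$, $|w|\le1$, and $w\tilde d\in\mathcal B_{S'}$.

On $I=[t-j/\delta,t+j/\delta]\subseteq[0,\tau]$, we have $w>0$ and $|w'|\le\delta w$, because $|\cot v-1/v|\le1$ for $0<|v|\le1$. On a period contained in $I$, it follows that $|w(s)-w(kT)|\le2\delta T\,w(s)$. With (18), this gives
$$[w\tilde d]_k\le w(kT)[\tilde d]_k+C\|(w-w(kT))\tilde d\|_k\le C\varepsilon+C(a+\delta)\|w\tilde d\|.$$

Every other period lies at distance at least $j/\delta-T\ge j/(2\delta)$ from $t$. There $|w|\le\gamma^j$, where $\gamma=2\sin(1/2)<1$. So $[w\tilde d]_k\le C\gamma^j\|d\|$ on those periods.

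Insert these bounds in (17), and fix $a,\delta$ so that $C_1C(a+\delta)\le1/2$. We obtain
$$|\tilde d(t)|\le\|w\tilde d\|\le C\varepsilon+C\gamma^j\|d\|.$$
For $j=0$, the bound on $|\tilde d(t)|$ follows from $\|\tilde d\|\le2\|d\|$. This proves (b), with $\lambda=\delta\log(1/\gamma)$.

*Step 7: Real-time convergence.* Take any admissible runs with $\tau_\nu\to\infty$ and $\varepsilon_\nu\to0$. By (F1), every subsequence of the shifted errors $\tilde d_\nu(\tau_\nu+\cdot)$ has a further subsequence converging locally uniformly to some $\tilde d_*\in\mathcal B_S$. Part (b) gives $|\tilde d_*(-s)|\le Ce^{-\lambda s}$ for all $s\ge0$. By (F3), each component of $\tilde d_*$ is zero. Hence $\tilde d_\nu(\tau_\nu)\to0$, which proves (c). ∎

### E. Proofs of the Corollaries

*Corollary 1.* In the coordinates $(z,\dot z)$, the fields $E_i$ and $[f,E_i]$ are constant and span the state space. So Assumption 1 holds. If $\eta\equiv0$ along all nominal trajectories, then $\xi_0=0$ and $L(z)v=0$ on an open set. Thus $v=0$, and Assumption 2 holds.

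In any confining pair, $\Delta$ is invariant under all constant fields and is therefore constant. Both $\mathcal X$ and $\mathcal G$ commute with the $E_i$. By (6) and the Jacobi identity, $\mathcal X$ also commutes with $[f,E_i]$. Its elements are thus constant modulo $\Delta$.

For $v\in U$, the field $[f,Gv]$ belongs to $\mathcal X+\mathcal G$ and has position component $-L(z)v$. The fields in $\mathcal G$ have zero position component. The fixed space $\nabla c\,(\Delta+\mathcal X)$ therefore contains $\mathcal LU$, so $r\ge\dim\mathcal LU$.

Conversely, for any subspace $U$, the pair $(\mathcal LU\times\mathcal LU,0)$ is confining. It has $r=\dim\mathcal LU$ and $q\ge\dim U$. ∎

*Corollary 2.* Use the coordinates $z_i=\log x_i$, and let $\mathbf e_i$ be the standard basis. Then $E_i=-\mathbf e_i$, so Assumption 1 holds. In every confining pair, $\Delta$ and $\mathcal X$ are constant. Direct computation gives
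$$\begin{aligned}Gv&=\sum_{i,j}w_{ij}v_j\,(e^{z_j-z_i}-e^{z_j})\,\mathbf e_i,\\ \nabla f\,\xi&=\sum_{i,j}w_{ij}\bar d_j\big((\xi_j-\xi_i)e^{z_j-z_i}-\xi_je^{z_j}\big)\mathbf e_i.\end{aligned}\tag{19}$$
The functions $1$, $e^{z_j}$, and $e^{z_j-z_i}$ for $i\ne j$ are linearly independent. Thus $\xi\in\Delta$ implies $\xi_jW\mathbf e_j\in\Delta$ for every $j$. It also implies $(\xi_j-\xi_i)\mathbf e_i\in\Delta$ whenever $w_{ij}>0$.

If $\Delta\ne0$, it contains a column of $W$. This column is nonzero and has a zero entry, so its entries differ across some edge. Hence $\Delta$ contains some $\mathbf e_i$. It then contains $\mathbf e_k$ whenever $w_{ki}>0$, and strong connectivity gives $\Delta=\mathbb C^n$. This pair has $r=\ell$ and $q=n$.

If $\Delta=0$, then $q=0$, because $Gv$ is constant only for $v=0$. Therefore $\beta=\ell/n$.

It remains to verify Assumption 2. Suppose $\omega$ is blind, and take $V=\mathbb C^ne^{\mathrm i\omega t}$. The blind pair is annihilated by $Y$ on the reachable set. By (F5) and analyticity, it is annihilated on all of $\mathcal O$. The common kernel $Z$ of the maps $Y(o)$ is thus nonzero and $\mathcal H$-invariant.

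Lemma 4, which does not use Assumption 2, gives a confining pair with $r=0$. Hence $\Delta=0$ and $V'\ne0$. By (13), there are constant vectors $\xi$ and $v\neq0$ with
$$-\nabla f\,\xi+\mathrm i\omega\xi=Gv.$$
Comparing coefficients in (19) gives
$$v_j=-\bar d_j(\xi_j-\xi_i)\quad\text{and}\quad v_j=-\bar d_j\xi_j\qquad\text{whenever }w_{ij}>0.$$
Every node has an incoming edge, so $\xi=0$. Every node has an outgoing edge, so $v=0$, a contradiction. ∎
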